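# Efficiency Scores with Many Inputs and Outputs: Polylogarithmic Sample Sizes under Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

With $d$ inputs and outputs, the Free Disposal Hull can need a sample size $n$ that is exponential in $d$. We show that estimating Farrell efficiency scores can require far less. We assume free disposability, bounded returns to scale, and inefficiencies with mass near zero and bounded fourth moments. Log inputs and log output ratios have Lipschitz marginal transformations and a Gaussian copula with arbitrary unknown correlations. The constants in these conditions do not depend on $d$. Log scores can then be estimated uniformly consistently, in mean square over the population, if and only if $\log n/\log\log d\to\infty$. For log-normal variables and mean independent inefficiency, we find the exact minimax risk for scores up to a common factor. It tends to $\sigma^2/j$ when $(\log d)^{j-1}\ll n\ll(\log d)^j$, where $\sigma$ bounds the dispersion of the variables.

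## 1 Introduction

A technology that turns $p$ inputs into $q$ outputs is described by its *production set* $\Psi$. The *Farrell efficiency score* of a plan is the factor by which its outputs could be expanded within $\Psi$. Scores have to be estimated from $n$ observed firms. The usual tools are the *Free Disposal Hull* (FDH) of Deprins, Simar and Tulkens [9] and its convex version, *Data Envelopment Analysis* (DEA).

For fixed dimension $d=p+q$ their statistical theory is well developed. Park, Simar and Weiner [18] show that FDH scores converge at the rate $n^{-1/d}$ to a Weibull law. Kneip, Park and Simar [15] obtain the rate $n^{-2/(d+1)}$ for DEA. Korostelev, Simar and Tsybakov [16] prove that the FDH rate is minimax for monotone boundaries. The conclusion drawn in [18] is that accurate scores need a sample which grows exponentially with $d$. This *curse of dimensionality* is the motive for dimension reduction before a frontier is estimated; see Wilson [20].

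The present paper asks whether the exponential sample is demanded by the problem or only by these estimators. We let $d$ grow, measure the mean squared error of log scores over the population, and prove three results.

* For a Gaussian copula with Lipschitz marginal transformations and arbitrary unknown correlations, every fixed accuracy is reached with a sample that is **polynomial in $\log d$**. Uniform consistency is possible exactly when $\log n/\log\log d\to\infty$ (theorem 3.1).
* For log-normal variables and mean independent inefficiency, the minimax risk for scores up to a common factor has an exact limit. It is a staircase with values $\sigma^2,\sigma^2/2,\sigma^2/3,\dots$, and its steps occur at the powers of $\log d$ (theorem 3.2).
* In the latter model the risk is at most $C\log\log(n+d)/\log n$, and it is at least $c/\log n$ when $n\le d$ (theorem 4.1).

The technology is only assumed to be free disposal with bounded returns to scale. We impose no convexity, differentiability, sparsity or additivity. We also need enough firms near the frontier and a moment bound on inefficiency. The results rest on the radial form of the score, which makes its logarithm Lipschitz for the *maximum* norm.

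The closest earlier work lies outside efficiency analysis. Under product measures, Bshouty and Tamon [6] and Kunsch [17] approximate monotone functions from subexponential samples. Friedgut [11] shows that Boolean functions of bounded total influence are close to functions of few variables. Austin [2] gives a version for functions on the solid cube that are Lipschitz for the maximum norm. Biau [3] obtains logarithmic minimax bounds on the uniform Boolean cube under an influence constraint. These results use independence of the coordinates, which is implausible for production data. The entropy bounds of Bizeul and Klartag [4] for Euclidean Lipschitz functions lead, in the Gaussian case, to sample sizes polynomial in $d$. A staircase at the powers of $d$ is known for kernel regression [12].

Here $d$ is replaced by $\log d$ for every correlation matrix, the matrix need not be known, and both the exponent and the limiting constant are determined. The main device splits a normal vector into many independent pieces and applies one $\ell_1$-constrained regression per piece. A single step uses the persistence argument of Greenshtein and Ritov [13]. Measuring the complexity of a function by the size of its set of gradients is in the spirit of Eldan [10].

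The results concern the information in the sample. Our estimators search very large classes and are not practical algorithms. We do not treat noisy observations.

Section 2 sets up the frontier problem. Section 3 states the main results and describes the estimators. Section 4 gives finite sample bounds, and section 5 concludes. Proofs are in the appendix.

## 2 Frontier Analysis

### 2.1 Production set

We consider sets $\Psi\subset(0,\infty)^{p+q}$. Such a set is *free disposal* if $(x,y)\in\Psi$, $x'\ge x$ and $0<y'\le y$ imply $(x',y')\in\Psi$. Its *returns to scale are bounded by* $\rho>0$ if

$$(x,y)\in\Psi\ \Longrightarrow\ (\lambda x,\lambda^\rho y)\in\Psi\qquad(0<\lambda\le1).$$

Non-increasing returns correspond to $\rho=1$, and larger $\rho$ allows increasing returns. Throughout, $d=p+q\ge4$ and $n\ge3$.

### 2.2 Efficiency

The output efficiency score is $\vartheta(x,y)=\sup\{\vartheta:(x,\vartheta y)\in\Psi\}$. We describe a plan by its *level* $t=\log y^q$ and its *ray*

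$$w=(w_x,w_y)=\big(\log x^1,\dots,\log x^p,\ \log(y^1/y^q),\dots,\log(y^{q-1}/y^q)\big)\in\mathbb R^{d-1}.$$

As $\vartheta$ is homogeneous of degree $-1$ in $y$, there is a function $\phi$ with

$$\log\vartheta(x,y)=\phi(w)-t. \tag{1}$$

An estimate of $\phi(w)$ gives the scores of all plans on the ray $w$, with the same error in the log score.

Let $a,b\ge0$, $x'\le e^ax$ and $y'\ge e^{-b}y$. The two properties of section 2.1 give $\vartheta(x',y')\le\vartheta(e^ax,e^{-b}y)\le e^{\rho a+b}\vartheta(x,y)$. Hence

$$|\phi(w)-\phi(w')|\le\rho\|w_x-w_x'\|_\infty+\|w_y-w_y'\|_\infty=\max_{\beta\in\mathcal B}\langle\beta,w-w'\rangle, \tag{2}$$

where $\mathcal B=\{\beta:\|\beta_x\|_1\le\rho,\ \|\beta_y\|_1\le1\}$. This is the classical link between monotonicity and nonexpansiveness [8]. In economic terms, the elasticities have a bounded sum, however many goods there are.

### 2.3 Free Disposal Hull (FDH)

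The FDH is the smallest free disposal set containing the observations $(X_i,Y_i)$, and the DEA set is its convex hull. Both can fail completely with many inputs.

**Proposition 2.1** *Let all coordinates of $X_0,X_1,\dots,X_n$ be independent with one fixed nondegenerate log-normal law. The FDH of firms $1,\dots,n$ contains a plan with input $X_0$ with probability at most $n2^{-p}$. For DEA this probability is at most $ne^{-cp}$, where $c>0$ depends only on that law.*

Thus, unless $n$ is exponential in $p$, almost no firm has a comparable competitor, and almost all observed firms receive the score one.

## 3 The main results

### 3.1 The sample size needed for consistency

Let $W$ and $T$ be the ray and the level of a firm, and let $U=\log\vartheta(X,Y)\ge0$ be its inefficiency. By (1),

$$T=\phi(W)-U.$$

We fix constants $\rho,\sigma>0$ and $M\ge1$. They do not depend on $n,p,q$, and an estimator may use them.

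**Assumption A I** *The firms are iid. The set $\Psi$ is free disposal, its returns to scale are bounded by $\rho$, and $0<\vartheta<\infty$.*

**Assumption A II** *$P[U\le u\mid W]\ge u/M$ for $0\le u\le1$, and $E[U^4\mid W]\le M$.*

**Assumption A III** *The coordinates of the ray are $W^k=\Gamma_k(\langle u_k,Z\rangle)$. Here the $u_k$ are unit vectors, and the law of $Z$ has a density at most $M$ with respect to the standard normal law on $\mathbb R^{d-1}$. Each $\Gamma_k$ is strictly increasing or constant, with Lipschitz constant $L_k$, and*

$$\rho\max_{k\le p}L_k+\max_{k>p}L_k\le\sigma.$$

An empty maximum is zero. A II plays the role of a positive density at the frontier, and it lets inefficiency depend on the ray. A III covers Gaussian copulas with any correlation matrix, singular or not. It also covers bounded reweightings of them, such as selection on an event of probability at least $1/M$. The $u_k$, the $\Gamma_k$ and the weights are unknown.

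The minimax risk is

$$R=\inf_{\hat\phi}\ \sup\ E\int(\hat\phi-\phi)^2\,dP_W,$$

with the supremum over A I–A III. It is the mean squared error of the log score on the ray of a new firm. An observed firm can be scored with the same guarantee from the other $n-1$ firms.

**Theorem 3.1** *Assume A I–A III.*

*(i) For every $\varepsilon>0$ there is $C=C(\varepsilon,\sigma,M)$ such that $R\le\varepsilon$ whenever $n\ge C(\log d)^C$.*

*(ii) Along any sequence $(n,p,q)$ with $n\to\infty$,*

$$R\to0\quad\Longleftrightarrow\quad\frac{\log n}{\log\log d}\to\infty.$$

Three comments are in order.

1) Consistency is possible with far more variables than firms, for instance with $d=n^{100}$. This includes the designs of proposition 2.1.

2) There is no conflict with the minimax rate $n^{-1/d}$. That rate describes $n\to\infty$ for fixed $d$, and its constant depends on $d$. It does not determine the sample size needed for a given accuracy.

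3) Some condition like A III is necessary. Bounded dispersion alone is not enough, as lumpy inputs show.

**Remark** *Let $p$ be even and $q=1$. There is a law of $W$ under which each $\rho\log X^k$ takes two values and has standard deviation $\sigma$, and for which the minimax risk over A I and A II is at least $\sigma^2\big(1-n/\binom p{p/2}\big)$.*

### 3.2 The exact minimax risk

For a sharper result we specialize the model.

**Assumption A IV** *A III holds with $Z$ standard normal and all $\Gamma_k$ affine.*

**Assumption A V** *$E[U\mid W]$ is constant.*

Under A IV the ray is normal, with unknown mean and covariance matrix, and $L_k$ is the standard deviation of $W^k$. Under A V the mean inefficiency is unknown. Comparisons between firms involve only ratios of scores, so we allow a common factor and define

$$R^{\rm rel}=\inf_{\hat\phi}\ \sup\ E\min_{c\in\mathbb R}\int(\hat\phi-\phi-c)^2\,dP_W,$$

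with the supremum over A I, A II, A IV and A V.

**Theorem 3.2** *Let $j\ge1$ be a fixed integer. Along any sequence $(n,p,q)$:*

*(i) if $n/(\log d)^{j-1}\to\infty$, then $\limsup R^{\rm rel}\le\sigma^2/j$;*

*(ii) if $n/(\log d)^j\to0$, then $\liminf R^{\rm rel}\ge\sigma^2/j$.*

*In particular, $R^{\rm rel}\to\sigma^2/j$ when both conditions hold.*

**Corollary 3.3** *Fix $\varepsilon$ with $\sigma^2/(j+1)<\varepsilon<\sigma^2/j$. As $d\to\infty$, the smallest $n$ for which $R^{\rm rel}\le\varepsilon$ is of exact order $(\log d)^j$.*

The lower bound uses a known covariance matrix, whose rank is of order $\log d$. In the worst case, therefore, nothing is lost by not knowing the covariance matrix, although it has far more entries than there are firms.

### 3.3 The estimators

Each estimator builds a class of candidates and then selects one of them.

*Candidates under A III.* These are polynomials in a few monotone step functions, each of which depends on one coordinate of $w$.

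*Candidates under A IV.* The exact exponent requires a different construction. Fix integers $j\ge1$ and $m\ge4$, and put

$$Q=\lceil m^2\log d\rceil,\qquad\eta=m^{-1/4},\qquad N=\lfloor n/m\rfloor-Q-1. \tag{3}$$

Divide the firms into batches of size $m$. Let $O$ be an orthogonal $m\times m$ matrix whose first column has all entries $m^{-1/2}$. The *pieces* of a batch of rays $S=(W_{(1)},\dots,W_{(m)})$ are $\tilde W_l=\sum_rO_{lr}W_{(r)}$. They are independent normal vectors, and $W_{(1)}=m^{-1/2}\sum_l\tilde W_l$.

The first $Q$ batches form a *grid*. Write $\tilde W_{l,a}$ for piece $l$ of batch $a$. Every real array $\theta$ indexed by $\{1,\dots,Q\}^m$ defines a function $g_\theta$ of a further batch $S$, as follows. Start with $\theta_0=\theta$. For $l=1,\dots,m$ and each $(a_{l+1},\dots,a_m)$, minimize

$$\sum_{a=1}^Q\Big(\theta_{l-1}(a,a_{l+1},\dots,a_m)-c-\langle\beta,\tilde W_{l,a}\rangle\Big)^2\quad\text{over }c\in\mathbb R,\ \beta\in m^{-1/2}\mathcal B. \tag{4}$$

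Take the minimizer $(\hat c,\hat\beta)$ of smallest norm, and put $\theta_l(a_{l+1},\dots,a_m)=\hat c+\langle\hat\beta,\tilde W_l\rangle$. Each step removes one index. The final number is $g_\theta(S)=\theta_m$.

Give arrays the root mean square norm. Let $\mathcal V_j$ be the span of the arrays that depend on at most $j$ of the $m$ indices. Its dimension is at most $(1+mQ)^j$. The class $\mathcal G_{j,m}$ consists of the $g_\theta$ with $\theta$ in a smallest $\sigma\eta$-net of the ball of radius $\sigma/\eta$ in $\mathcal V_j$. Thus

$$\log|\mathcal G_{j,m}|\le(1+mQ)^j\log(3m). \tag{5}$$

For fixed $j$ and $m$ this is of order $(\log d)^j$.

*Selection.* The next $N$ batches, each with the level of its first firm, select a candidate. Under A V we use least squares (lemma A.5). In general we take a candidate that envelops nearly all firms and is rarely much higher than any other such candidate (lemma A.4). To evaluate the result at a ray $w$, we complete $w$ to a batch with $m-1$ unused firms.

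## 4 Finite sample performance

The construction also gives bounds for every $n$ and $d$. Let $R^{\rm LN}$ be the risk $R$ with the supremum restricted to A I, A II and A IV. It concerns absolute scores and does not use A V. Clearly $R^{\rm rel}\le R^{\rm LN}\le R$. Put

$$J=\frac{\log n}{\log\log(n+d)}.$$

**Theorem 4.1** *There are positive constants $c,C$, depending only on $\sigma$ and $M$, such that:*

*(i) $R^{\rm rel}\le C/J$ and $R^{\rm LN}\le C\log^2(2+J)/J$;*

*(ii) if $n\le d$, then $R^{\rm rel}\ge c/\log n$;*

*(iii) if $\log n\le\sqrt{\log d}$, then $R^{\rm rel}\ge c\min(1,1/J)$.*

The risks are also bounded by a constant. In the range (iii), $R^{\rm rel}$ therefore has the exact order $\min(1,\log\log d/\log n)$. For all $n\le d$ its order is determined up to a factor $\log\log d$. Part (ii) is proved with independent variables, so the logarithmic rate is not caused by correlation. For fixed $d$ and large $n$, polynomial rates such as that of the FDH are of course better than (i).

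## 5 Conclusions

Under Gaussian dependence and bounded returns to scale, the sample needed to score a typical firm grows only like a power of $\log(p+q)$. The exponential requirement of FDH and DEA in this model comes from comparing firms in all coordinates at once. Accuracy remains expensive: in the model of theorem 3.2, a mean squared error $\varepsilon$ costs about $(\log d)^{\sigma^2/\varepsilon}$ firms.

Several questions remain. We have no computationally efficient estimator with these guarantees. The exact limit is known only for scores up to a common factor. It would also be useful to know which dependence structures, between Gaussian copulas and lumpy goods, permit polylogarithmic samples.

## A Lemmas and proofs

Constants $c,C$ depend only on $\sigma$ and $M$ unless indicated otherwise. The candidate classes are semialgebraic with finitely many parameters, so suprema and minimizers can be taken measurable. We write $\gamma$ for the standard normal law, $\|\cdot\|$ for $L_2$ norms, and $|\cdot|$ for Euclidean norms of vectors and tensors.

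We use the following facts on Gaussian space [5, 14]. Let $h=\sum_rh_r$ be the Hermite expansion of $h$, let $h^{\le j}=\sum_{r\le j}h_r$, and let $P_th=\sum_re^{-tr}h_r$ be the Ornstein–Uhlenbeck semigroup.

* $E|\nabla^ih|^2=\sum_rr(r-1)\cdots(r-i+1)\|h_r\|^2$. Moreover $\nabla(h^{\le j})=(\nabla h)^{\le j-1}$ and $\nabla P_th=e^{-t}P_t\nabla h$.
* A polynomial $h$ of degree at most $j$ satisfies $\|h\|_{L_r}\le(r-1)^{j/2}\|h\|$ for $r\ge2$.
* A centred $\sigma$-Lipschitz function is sub-Gaussian with parameter $\sigma$. In particular its fourth moment is at most $C\sigma^4$.

For $\sigma$-Lipschitz $h$ we have $\sum_rr\|h_r\|^2\le\sigma^2$, and therefore

$$\|h-h^{\le j}\|^2\le\frac{\sigma^2}{j+1},\qquad\|h-P_th\|^2\le t\sigma^2,\qquad E|\nabla^2P_th|^2\le\frac{\sigma^2}t. \tag{6}$$

We also have

$$\gamma(|h-P_th|>x)\le2\exp\big(-x^2/(4t\sigma^2)\big). \tag{7}$$

This follows from the rotation argument of Maurey and Pisier [19]. Take independent standard normal $Z,Z'$, put $Z_\alpha=Z\cos\alpha+Z'\sin\alpha$, and let $\alpha_0=\arccos e^{-t}\le\sqrt{2t}$. Then $P_th(Z)-h(Z)$ is the conditional mean of $\int_0^{\alpha_0}\langle\nabla h(Z_\alpha),\dot Z_\alpha\rangle d\alpha$ given $Z$. The vectors $Z_\alpha$ and $\dot Z_\alpha$ are independent and standard normal. By Jensen's inequality the moment generating function at $\lambda$ is at most $e^{\lambda^2t\sigma^2}$, which gives (7).

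Under A III, let $f(z)$ be $\phi(W)$ as a function of $Z=z$, centred under $\gamma$. By (2),

$$|f(z)-f(z')|\le\sigma\max_k|\langle u_k,z-z'\rangle|, \tag{8}$$

where $k$ runs over the nonconstant coordinates. If there are none, $f=0$.

Under A IV write $W=\mu+AZ$ and $K=A^\top\mathcal B$. Then $K$ is a symmetric polytope with at most $d^2$ vertices, all of norm at most $\sigma$. By (2), $\nabla f\in K$ almost everywhere.

**Lemma A.1 (Few variables suffice)** *Let $f\neq0$ be centred and satisfy (8). Let $0<\eta\le1/2$, $j=\lceil\eta^{-2}\rceil$ and $s=\lceil6\eta^{-2}(2\log d)^{j-1}\rceil$. There are indices $k_1,\dots,k_s$ of nonconstant coordinates and a polynomial $\pi$ of degree at most $j$ with the following property. If $\zeta(z)=(\langle u_{k_i},z\rangle)_{i\le s}$ and $|\tilde\zeta(z)-\zeta(z)|\le\eta^2$ for all $z$, then*

$$\|f-\pi(\tilde\zeta)\|_{L_2(\gamma)}\le6\sigma\eta.$$

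**Proof** Let $Z\sim\gamma$ and $g=f^{\le j}$. We choose the indices one at a time, allowing repetitions. After $i$ choices put

$$\Sigma_i=\Big(I+\sum_{l\le i}u_{k_l}u_{k_l}^\top\Big)^{-1},\qquad e_i=E\langle\nabla g,\Sigma_i\nabla g\rangle.$$

As $\nabla g=(\nabla f)^{\le j-1}$, inequality (8) gives

$$e_i=E\langle\nabla f,\Sigma_i\nabla g\rangle\le\sigma E\max_k|\langle u_k,\Sigma_i\nabla g\rangle|\le\sigma\Lambda\max_k\|\langle u_k,\Sigma_i\nabla g\rangle\|.$$

Here $\Lambda^2=e(2\log d)^{j-1}$, by the moment inequality with $r=2\log d$. Let $k_{i+1}$ attain the last maximum. The Sherman–Morrison formula and $\Sigma_i\le I$ yield

$$e_{i+1}\le e_i-\tfrac12\|\langle u_{k_{i+1}},\Sigma_i\nabla g\rangle\|^2\le e_i-\frac{e_i^2}{2\sigma^2\Lambda^2}.$$

Hence $e_s\le2\sigma^2\Lambda^2/s\le\sigma^2\eta^2$.

Let $V=\zeta(Z)+\xi$, where $\xi$ is an independent standard normal vector. Given $V$, the vector $Z$ is normal with covariance $\Sigma_s$ and a mean that is linear in $V$. So $\pi_0(V)=E[g(Z)\mid V]$ is a polynomial of degree at most $j$, with norm at most $\sigma$. The Gaussian Poincaré inequality gives $\|g(Z)-\pi_0(V)\|^2\le e_s$.

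The covariance of $V$ is at least $I$, so $E|\nabla^i\pi_0(V)|^2\le j^i\sigma^2$. By Taylor's formula,

$$\|\pi_0(\tilde\zeta+\xi)-\pi_0(V)\|\le\sigma\big(e^{\eta^2\sqrt j}-1\big)\le4\sigma\eta.$$

Also $\|f-g\|\le\sigma\eta$ by (6). Take $\pi(v)=E\pi_0(v+\xi)$ and apply Jensen's inequality. q.e.d. ■

**Lemma A.2 (One regression step)** *Let $m\ge4$ and $Q\ge m^2\log d$. Let $F$ be Lipschitz with $\nabla F\in m^{-1/2}K$. Let $Z_1,\dots,Z_Q$ be iid standard normal, and let $v_1,\dots,v_Q$ be arbitrary random variables. Let $\hat F$ be a least squares fit to the pairs $(Z_a,v_a)$ among the affine functions with slope in $m^{-1/2}K$. Then*

$$(1-m^{-3/2})\,E\|\hat F-F\|^2\le E\frac1Q\sum_a(v_a-F(Z_a))^2+\|F-F^{\le1}\|^2+C\sigma^2m^{-3/2}.$$

**Proof** Write $P_Q$ for the average over $a$. The slope of $F^{\le1}$ is $E\nabla F\in m^{-1/2}K$, so $F^{\le1}$ is one of the competing functions. Put

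$$e=F-F^{\le1},\qquad\delta(z)=\hat F(z)-F^{\le1}(z)=\alpha+\langle b,z\rangle,$$

where $b\in K'=2m^{-1/2}K$. Projection on a convex set gives $P_Q\delta^2\le P_Q[(v-F+e)\delta]$. Hence

$$P_Q\delta^2\le P_Q(v-F)^2+2P_Q(e\delta).$$

Since $\|\delta\|^2=\alpha^2+|b|^2$, it follows that

$$\|\delta\|^2\le P_Q(v-F)^2+2|\alpha|D_1+D_2,$$

where

$$D_1=\sup_{b\in K'}|P_Q(e-\langle b,Z\rangle)|,\qquad D_2=\sup_{b\in K'}\Big(|b|^2-P_Q\langle b,Z\rangle^2+2P_Q(e\langle b,Z\rangle)\Big).$$

The functions $e$ and $\langle b,\cdot\rangle$ are centred, mutually orthogonal and $2\sigma m^{-1/2}$-Lipschitz. By linearity and bilinearity, each term in $D_1$ and $D_2$ is bounded by a maximum over at most $d^4$ vertices or pairs of vertices of $K'$. The sub-Gaussian and Bernstein maximal inequalities [5] give

$$ED_1^2\le\frac{C\sigma^2\log d}{mQ}\le\frac{C\sigma^2}{m^3},\qquad ED_2\le\frac{C\sigma^2}m\sqrt{\frac{\log d}Q}\le\frac{C\sigma^2}{m^2}.$$

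Now use $2|\alpha|D_1\le m^{-3/2}\|\delta\|^2+m^{3/2}D_1^2$ and $\|\hat F-F\|^2=\|\delta\|^2+\|e\|^2$. q.e.d. ■

The error in the $v_a$ is passed on with a factor close to one, and the new error is $o(1/m)$ when $F$ is smooth. This is why the step can be repeated $m$ times.

**Lemma A.3 (Grid Lemma)** *Assume A IV and use the notation (3). Let $h$ be centred and Lipschitz with $\nabla h\in K$, regarded as a function of the first firm of a batch. Then*

$$\Big(E\min_{g\in\mathcal G_{j,m}}\|g-h\|^2\Big)^{1/2}\le\|h-h^{\le j}\|+C\sigma\eta.$$

*The norm refers to a new batch and the expectation to the grid.*

**Proof** Put $\bar h=P_{\eta^2}h$ and

$$\Phi(z_1,\dots,z_m)=\bar h\big(m^{-1/2}(z_1+\dots+z_m)\big).$$

The gradient of $\Phi$ in each argument lies in $m^{-1/2}K$.

The pieces of the grid are $\tilde W_{l,a}=\mu_l+AZ_{l,a}$, and those of the new batch are $\tilde W_l=\mu_l+AZ_{l,0}$. Here the $\mu_l$ are constants, and all $Z_{l,a}$, $0\le a\le Q$, are independent and standard normal. Thus (4) is the regression of lemma A.2. Define the target arrays

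$$\Phi_l(a_{l+1},\dots,a_m)=\Phi(Z_{1,0},\dots,Z_{l,0},Z_{l+1,a_{l+1}},\dots,Z_{m,a_m}).$$

The number $\Phi_m$ is the value of $\bar h$ at the first firm of the new batch. Let $\theta$ be the element of the net closest to $\Phi_0$; it does not depend on the new batch. Let $\epsilon_l^2$ be the expected squared norm of $\theta_l-\Phi_l$.

*The initial error.* Replacing $\bar h$ by the polynomial $\bar h^{\le j}$ turns $\Phi_0$ into an element of $\mathcal V_j$, because a monomial of degree at most $j$ involves at most $j$ pieces. The argument of $\bar h$ in each entry of $\Phi_0$ is standard normal. So the expected squared distance from $\Phi_0$ to $\mathcal V_j$ is at most $\|h-h^{\le j}\|^2$.

The projection of $\Phi_0$ on $\mathcal V_j$ has norm at most $\|\Phi_0\|$, and

$$E(\|\Phi_0\|-\sigma/\eta)_+^2\le(\eta/\sigma)^2E\bar h^4\le C\sigma^2\eta^2.$$

Passing to the ball and then to the net therefore gives

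$$\epsilon_0\le\|h-h^{\le j}\|+C\sigma\eta.$$

*The recursion.* Fix $l$ and $(a_{l+1},\dots,a_m)$. Condition on all $Z_{l',a}$ with $l'\ne l$. Then $\Phi$ becomes a fixed function $F$ of its $l$th argument. The numbers $v_a=\theta_{l-1}(a,a_{l+1},\dots,a_m)$ do not depend on $Z_{l,0}$, so lemma A.2 bounds the mean squared error of the corresponding entry of $\theta_l$. By (6),

$$E\|F-F^{\le1}\|^2\le\tfrac12m^{-2}E|\nabla^2\bar h|^2\le\sigma^2m^{-3/2}.$$

Averaging over the conditioning and the indices, we obtain

$$(1-m^{-3/2})\,\epsilon_l^2\le\epsilon_{l-1}^2+C\sigma^2m^{-3/2}.$$

Since $(1-m^{-3/2})^{-m}\le1+2\eta^2$ and $\epsilon_0\le C\sigma$, this gives $\epsilon_m^2\le\epsilon_0^2+C\sigma^2\eta^2$. Finally $\|h-\bar h\|\le\sigma\eta$ by (6). q.e.d. ■

In the next two lemmas $(S_i,T_i)$, $1\le i\le N$, are iid copies of $(S,T)$. Here $S$ is a batch of rays, possibly of size one, and $(W,T)$ belongs to its first firm. We write $P_N$ for the empirical law and $\bar T$ for the mean level.

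**Lemma A.4 (Selection by envelopment)** *Assume A I–A III. Let $\mathcal G$ be a class of functions of $S$ that is closed under adding constants and independent of the $(S_i,T_i)$. Suppose the sets $\{T>g\}$ and $\{g>g'\}$, with $g,g'\in\mathcal G$, cut at most $e^H$ subsets out of any $N$ points, where $H\ge1$. Let $0<\Delta\le1$ and $N\ge H\Delta^{-18}$. There is an estimator $\hat\phi$ with $E(\hat\phi(S)-\phi(W))^2\le C\Delta^2$ whenever*

$$E\inf_{g\in\mathcal G}P\big[\,|g(S)-\phi(W)|>\Delta\ \big|\ \mathcal G\,\big]\le\Delta^9. \tag{9}$$

**Proof** Put $\tau=\Delta^5$. Call $g$ an *envelope* if $P_N(T>g)\le2\tau$. Let $\hat g$ be an envelope that minimizes $\max_{g'}P_N(g>g'+3\Delta)$, the maximum being over envelopes. Let $\hat\phi$ be $\hat g$ truncated to $[\bar T-1/\Delta,\bar T+1/\Delta]$.

By the Vapnik–Chervonenkis inequality [5], the largest deviation $|P_N-P|$ over the stated sets has mean at most $C\sqrt{H/N}\le C\Delta^9$. By Markov's inequality, two things hold outside an event of probability $C\Delta^4$: this deviation is at most $\tau$, and some $g^*$ has $P(|g^*-\phi|>\Delta)\le\tau$. We work on this event.

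The function $g^*+\Delta$ is an envelope, since $T\le\phi(W)$. For every envelope $g$, A II gives

$$3\tau\ge P(T>g)\ge\frac\Delta M\,P(g<\phi-\Delta).$$

Thus $P(g<\phi-\Delta)\le3M\Delta^4$. It follows that the criterion of $g^*+\Delta$ is at most $2\tau+3M\Delta^4$. The same bound holds for $\hat g$, so $P(\hat g>g^*+4\Delta)\le3\tau+3M\Delta^4$. Altogether,

$$P(|\hat g-\phi|>5\Delta)\le10M\Delta^4.$$

Finally, on every event,

$$|\hat\phi-\phi|\le\min(|\hat g-\phi|,2/\Delta)+(|\phi-\bar T|-1/\Delta)_+.$$

The first term has second moment at most $C\Delta^2$ by the above. So does the second, because $E(\phi(W)-\bar T)^4\le C$. q.e.d. ■

**Lemma A.5 (Selection by least squares)** *If $N\ge1$ in (3), then*

$$R^{\rm rel}\le\sigma^2\Big(\frac1{\sqrt{j+1}}+C\eta\Big)^2+C\sqrt{\frac{m\log(2|\mathcal G_{j,m}|)}N}.$$

**Proof** Truncate the candidates at $\pm\sigma/\eta$. This increases their distance from $f$ by at most $\|(|f|-\sigma/\eta)_+\|\le C\sigma\eta$. Let $\hat g$ minimize $P_N[g^2-2(T-\bar T)g]$ over the truncated candidates. By A V,

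$$E[g^2-2(T-ET)g]=\|g-f\|^2-\|f\|^2.$$

The variance of $T$ is bounded. Symmetrization and the maximal inequality for Rademacher sums show that the largest difference between the two criteria has mean at most $C\eta^{-2}\sqrt{\log(2|\mathcal G_{j,m}|)/N}$. Lemma A.3 with $h=f$, together with (6), completes the proof. q.e.d. ■

For the lower bounds we need a supply of technologies. Put $d'=\max(p,q-1)\ge(d-1)/2$. Call $\psi:\mathbb R^{d'}\to\mathbb R$ *admissible* if it is nondecreasing and $\psi(v+c\mathbf 1)=\psi(v)+c$ for all $c$. Let $V$ be a random vector in $\mathbb R^{d'}$.

* If $d'=p$, take $\Psi=\{\max_l\log y^l\le\psi(\rho\log x)\}$ and $W=(V/\rho,0)$.
* Otherwise take $\Psi=\{\rho\log x^1+\psi(-\log y^1,\dots,-\log y^{q-1})\ge0\}$ and $W=(0,-V)$.

In both cases A I holds and $\phi(W)=\psi(V)$. We take $U$ uniform on $[0,1]$ and independent of $W$, so that A II and A V hold. If $V^k=\sigma\langle u_k,Z\rangle$ with unit vectors $u_k$ and $Z\sim\gamma$, then A IV holds too.

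**Lemma A.6** *Let $0<\eta\le1/10$. Let $j,b$ be positive integers with $b\ge4\eta^{-2}\log(12j\eta^{-4})$ and $(3/\eta)^{jb}\le d'$. Then*

$$\sqrt{R^{\rm rel}}\ge\kappa\big(e^{-Cn/b^j}-3\eta\big),\qquad\kappa=\frac{(1-\eta)^2}{1+\eta}\,\frac\sigma{\sqrt j}.$$

**Proof** *Step 1: Lipschitz functions are frontiers.* Put $r=jb$ and let $Z$ be standard normal in $\mathbb R^r$. Choose unit vectors $u_1,\dots,u_{d'}$ that contain an $\eta$-net of the sphere. Then $\max_k\langle u_k,z\rangle\ge(1-\eta)|z|$. For a $(1-\eta)\sigma$-Lipschitz function $F$ on $\mathbb R^r$, put

$$\psi(v)=\inf_z\Big\{F(z)+\max_k\big(v^k-\sigma\langle u_k,z\rangle\big)\Big\}.$$

At $v^k=\sigma\langle u_k,z_0\rangle$ the infimum is attained at $z=z_0$. Hence $\psi$ is finite and admissible, and $\phi(W)=F(Z)$.

*Step 2: a random Lipschitz function.* Let $\omega$ be a standard normal tensor with $D=b^j$ entries. For $v=(v_1,\dots,v_j)$ in the product of $j$ unit spheres of $\mathbb R^b$, put

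$$G(v)=\langle\omega,v_1\otimes\dots\otimes v_j\rangle,\qquad\tilde G(v)=\min_{v'}\{G(v')+\Lambda|v-v'|\},$$

with $\Lambda=(1+\eta)\sqrt r$. Then $G(v)$ is standard normal, $\tilde G\le G$, and $\tilde G$ is $\Lambda$-Lipschitz. Moreover

$$E(G(v)-G(v'))^2=2-2\prod_l\langle v_l,v_l'\rangle\le|v-v'|^2.$$

The Sudakov–Fernique inequality [1] states that, of two Gaussian processes with the same mean function, the one with smaller increment variances has the smaller expected supremum. With $\xi$ standard normal in $\mathbb R^r$, it gives

$$E(G-\tilde G)(v)\le E\max_{v'}\big(\langle\xi,v-v'\rangle-\Lambda|v-v'|\big)\le2\sqrt j\,E(|\xi|-\Lambda)_+\le4\sqrt j\,e^{-\eta^2r/2}.$$

Split $z\in\mathbb R^r$ into blocks $z_1,\dots,z_j\in\mathbb R^b$, and put $v(z)=(z_l/|z_l|)_l$. Let $\Omega$ be the set where all $|z_l|\ge(1-\eta)\sqrt b$. The chi-square lower tail bound gives $\gamma(\Omega^c)\le je^{-\eta^2b/4}$.

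On $\Omega$ the function $\tilde G(v(z))$ is Lipschitz with constant $\sqrt j(1+\eta)/(1-\eta)$. Take its largest extension to $\mathbb R^r$ with this constant, truncate it at $\pm1/\eta$, and call the result $G^*$. The mean squared difference between $G^*(Z)$ and the truncation of $G(v(Z))$ is at most

$$8\eta^{-1}\sqrt j\,e^{-\eta^2r/2}+4\eta^{-2}je^{-\eta^2b/4}\le\eta^2.$$

Truncation changes $G$ by at most $3\eta^2$ in mean square. Therefore

$$E\big(G^*(Z)-G(v(Z))\big)^2\le9\eta^2. \tag{10}$$

Step 1 applies to $F=\kappa G^*$, and this defines a prior on technologies.

*Step 3: information.* The differential entropy of $U$ is zero, and $ET^2\le(2\sigma+1)^2$. The mutual information $I$ between $\omega$ and the sample is therefore at most

$$\frac n2\log\big(2\pi e(2\sigma+1)^2\big)=Cn.$$

The $D$ coordinates of $v_1(Z)\otimes\dots\otimes v_j(Z)$ are centred and orthogonal, with second moment $1/D$. Given an estimator $\hat\phi$ of finite risk, let $\hat\omega$ be the coefficients of the projection of $\hat\phi(W)/\kappa$ on their span. Then

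$$\min_c\|\hat\phi(W)/\kappa-G(v(Z))-c\|^2\ge|\hat\omega-\omega|^2/D.$$

The Gaussian rate distortion bound [7] states that $E|\hat\omega-\omega|^2/D\ge e^{-2I/D}$. The triangle inequality and (10) finish the proof. q.e.d. ■

**Proof of Theorem 3.2** (i) For $j=1$ take $\hat\phi=0$ and use (6). For $j\ge2$ fix $m$ and apply lemma A.5 with degree $j-1$. We have $N\sim n/m$, and (5) gives $\log|\mathcal G_{j-1,m}|=O((\log d)^{j-1})=o(N)$. Hence $\limsup R^{\rm rel}\le\sigma^2(j^{-1/2}+Cm^{-1/4})^2$. Let $m\to\infty$.

(ii) Here $d\to\infty$. Fix $\eta$ and apply lemma A.6 with $b=\lfloor\log d'/(j\log(3/\eta))\rfloor$. Then $n/b^j\to0$. Let $\eta\to0$. q.e.d. ■

**Proof of Corollary 3.3** Let $n^*$ be the smallest such $n$. If $n^*/(\log d)^j\to0$ along a subsequence, part (ii) of theorem 3.2 is contradicted. If this ratio tends to infinity, part (i) with $j+1$ is contradicted at the sample size $n^*-1$. q.e.d. ■

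**Proof of Theorem 3.1** (i) Fix $\Delta$, and take $\eta,j,s$ as in lemma A.1. Let $\Xi$ be the set of values obtained by truncating a real number at $\pm\sqrt s/\eta$ and rounding it down to a multiple of $\eta^2/\sqrt s$. Then $|\Xi|\le2s\eta^{-3}+2$. Let $\mathcal G$ consist of all functions

$$\pi\big(\chi_1(w^{k_1}),\dots,\chi_s(w^{k_s})\big),$$

with arbitrary indices $k_i$, nondecreasing maps $\chi_i:\mathbb R\to\Xi$, and polynomials $\pi$ of degree at most $j$. This class does not depend on the unknown law.

For a nonconstant coordinate, the truncated and rounded value of $\langle u_k,Z\rangle$ is a nondecreasing function of $W^k$. By Chebyshev's inequality, truncation affects any of $s$ given coordinates with $\gamma$-probability at most $\eta^2$. Lemma A.1 and A III therefore provide $g\in\mathcal G$ with

$$P(|g-\phi|>\Delta)\le M(\eta^2+36\sigma^2\eta^2/\Delta^2).$$

(If $f=0$, a constant will do.) This is at most $\Delta^9$ for small $\eta=\eta(\Delta,\sigma,M)$.

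On $n$ points the vector $(\chi_i(w^{k_i}))_{i\le s}$ has at most $(d(n+1)^{|\Xi|})^s$ patterns. Fix the patterns of $g$ and $g'$. The sets in lemma A.4 are then positivity sets of a linear space of dimension at most $2(s+1)^j+1$. By Sauer's lemma we may take $H=C_\eta(\log d)^{C_\eta}\log(n+1)$.

Apply lemma A.4 with batches of size one and $N=n$. It gives $R\le C\Delta^2$ once $n\ge C'(\log d)^{C'}$, with $C'=C'(\Delta,\sigma,M)$.

(ii) Sufficiency follows from (i). If the ratio stays bounded along a subsequence, then $n/(\log d)^j\to0$ along it for some $j$. Theorem 3.2 (ii) and $R\ge R^{\rm rel}$ show that $R$ does not tend to zero. q.e.d. ■

**Proof of Theorem 4.1** (i) The estimator $\hat\phi=T_1$ has bounded risk, so we may assume that $J$ is large. Put $\ell=\log(n+d)$. Then $n=\ell^J$ and $J\le\ell$. Take $j=\lfloor J/200\rfloor$ and $m=\lceil J^{12}\rceil$. By (3) and (5),

$$\eta\le J^{-3},\qquad1+mQ\le\ell^{38},\qquad\log|\mathcal G_{j,m}|\le n^{1/5},\qquad N\ge n^{1/2}.$$

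Lemma A.5 gives $R^{\rm rel}\le C/J$.

For $R^{\rm LN}$ put $t=3\log J/j$ and $\Delta=C_0\log J/\sqrt J$. Lemma A.3 with $h=P_tf$ gives $E\min_g\|g-P_tf\|^2\le CJ^{-6}$. By (7), $\gamma(|f-P_tf|>\Delta/2)\le2J^{-5}$ if $C_0=C_0(\sigma)$ is large.

Let $\mathcal G$ be $\mathcal G_{j,m}$ plus constants. The left side of (9) is at most $CJ^{-5}\le J^{-9/2}\le\Delta^9$. We may take $H=\log\big(2|\mathcal G_{j,m}|^2(N+1)\big)\le n^{1/4}$. Since $\Delta^{-18}\le J^9\le n^{1/4}$, lemma A.4 applies.

(ii) Let $r=\min(d',n)$, so that $r\ge\max(2,n/3)$. Let the $V^k$ be iid $N(0,\sigma^2)$. Write $v_{(1)}\ge v_{(2)}$ for the two largest of $v^1,\dots,v^r$, and $k(v)$ for the index of the largest. For independent fair bits $\omega_k$, the function

$$\psi(v)=\max\Big\{v_{(2)},\ \max_{k\le r:\,\omega_k=1}v^k\Big\}=v_{(2)}+\omega_{k(v)}(v_{(1)}-v_{(2)})$$

is admissible.

The relative loss is half the mean squared difference between the errors on two independent new rays. The index $k(V)$ of the first new ray differs from those of the other $n+1$ rays with probability $(1-1/r)^{n+1}\ge4^{-4}$. This event is independent of the gap $V_{(1)}-V_{(2)}$. On it, the bit $\omega_{k(V)}$ is independent of the data and of the error on the second ray. Hence $R^{\rm rel}\ge cE(V_{(1)}-V_{(2)})^2$.

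The gap is positive, and $\sqrt{2\log r}\,(V_{(1)}-V_{(2)})/\sigma$ has a standard exponential limit as $r\to\infty$. So the last bound is at least $c/\log n$.

(iii) Apply lemma A.6 with $\eta=1/10$, $b=\lfloor(\log d)^{1/3}\rfloor$ and $j=1+\lceil4\log n/\log\log d\rceil$. Its conditions hold for large $d$, since $jb=o(\log d)$ and $\log j=o(b)$. Also $b^j\ge n(\log d)^{1/4}$. Thus $R^{\rm rel}\ge c/j\ge c'\min(1,1/J)$. For bounded $d$, use (ii). q.e.d. ■

**Proof of Proposition 2.1** The FDH needs $X_i\le X_0$ for some $i$, and each of these events has probability $2^{-p}$.

DEA needs a convex combination of the $X_i$ below $X_0$. Let $x_*$ be the median of the log-normal law. Then some $i$ must satisfy

$$\sum_k I_{\{X_0^k\le x_*\}}(X_i^k-X_0^k)\le0.$$

The summands are iid and bounded below, and their mean is positive. Chernoff's bound and a union bound give the claim. q.e.d. ■

**Proof of the Remark** Let $B$ be uniform among the subsets of $\{1,\dots,p\}$ of size $p/2$, and let $V=2\sigma I_B$. For independent fair bits $\omega_{B'}$, indexed by these subsets, put

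$$\psi(v)=\max\Big\{\min_kv^k,\ \max_{B':\,\omega_{B'}=1}\ \min_{k\in B'}v^k\Big\}.$$

This function is admissible, and $\psi(V)=2\sigma\omega_B$. The subset of a new firm is absent from the sample with probability at least $1-n/\binom p{p/2}$. In that case $\psi(V)$ has conditional variance $\sigma^2$. q.e.d. ■
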